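\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\BE}{\texttt{BE}}
\newcommand{\SBE}{\texttt{SBE}}
\newcommand{\SAT}{\texttt{SAT}}
\newcommand{\UNSAT}{\texttt{UNSAT}}
\newcommand{\subs}{\texttt{subsumes}}
\newcommand{\nm}[1]{\mathit{#1}}

\title{Backward Symbolic Execution of Non-Linear\\
Constrained Horn Clauses Yields Definable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
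Backward symbolic execution proves a set of constrained Horn clauses satisfiable by saturating its goals under resolution and subsumption. Weiser, Esen and R\"ummer showed that the procedure is refutationally complete and extracted a model when all saturated goals are linear. They left the general case open. We remove the linearity assumption. For quantifier-free constraints over a fixed non-trivial structure, every run that returns \SAT{} yields a $\forall\exists$ definition of a model, in time polynomial in the size of its final state. This model is the intersection of all maximal models. We then rank the predicates in $L$ levels and resolve only the highest atoms of each goal. The restricted calculus is still complete and yields $\Pi_{L+1}$-definable models. This prefix is optimal for every $L$: over a suitable decidable structure there may be no $\Sigma_{L+1}$-definable model, and over the Booleans there may be none of polynomial size, unless the polynomial hierarchy collapses. Finally, among selection rules that choose one predicate from the set of predicates in a goal, exactly the precedences guarantee definable models in linear integer arithmetic. Each of the others can return \SAT{} on clauses that have no computable model.
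\end{abstract}

\noindent\textbf{Keywords:} Constrained Horn clauses, Symbolic execution, Model construction, SLD resolution, Selection rules, Quantifier alternation

\section{Introduction}\label{sec:intro}

Many verification tools reduce the correctness of a program to the satisfiability of constrained Horn clauses (CHCs)~\cite{BGMR}. A positive answer is most useful when it comes with a model written in the background theory. Such a model supplies invariants and contracts, and it can be checked independently of the solver. A satisfiable set of CHCs need not have a model of this kind, so it is a separate question whether a given method for proving satisfiability can produce one.

Weiser, Esen and R\"ummer~\cite{WER} study this question for symbolic execution. Their backward procedure \BE{} resolves goals with rules until all new goals are subsumed. They prove that \BE{} is refutationally complete, and that its final state describes the greatest model if all goals in that state are linear~\cite[Sections~5.2 and~5.3]{WER}. The hypothesis is restrictive, since one resolution step with a non-linear rule already produces a non-linear goal. Such goals make the interpretations of the predicates depend on each other, and a greatest model may then fail to exist. Model construction in this case is left open in~\cite{WER}.

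We first show that no linearity assumption is needed. Once the goals are saturated, every maximal interpretation that contains the facts and satisfies the goals is a model. These maximal models may all be undefinable. Their intersection, however, is again a model, and it has a short $\forall\exists$ definition.

Second, we ask how many of the inferences of \BE{} are needed for this. \BE{} resolves on every atom of a goal, whereas SLD resolution normally uses a selection rule. We show that it suffices to resolve on the atoms that are highest in an arbitrary ranking of the predicates. Each further level of the ranking costs one quantifier alternation, and this cost cannot be avoided.

Third, we show that selection separates completeness from model construction. Every selection rule gives a refutationally complete calculus. But among the rules that choose one predicate as a function of the set of predicates in the goal, only precedences guarantee a definable model, or even a computable one.

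We work with quantifier-free constraints over one fixed structure in which some sort has at least two elements. Our contributions are:
\begin{enumerate}[label=(\arabic*)]
\item A $\Pi_2$-definable model for every run of \BE{} that returns \SAT, and a $\Pi_{L+1}$-definable model for a complete variant of \BE{} that uses a ranking with $L$ levels (Section~\ref{sec:backward}).
\item Matching lower bounds for every $L$: an unconditional one over a decidable structure built for the purpose, and one for polynomial-size models over the Booleans, assuming that the polynomial hierarchy does not collapse (Section~\ref{sec:lower}).
\item A classification, over linear integer arithmetic (LIA), of the selection rules just described (Section~\ref{sec:selection}).
\end{enumerate}

\subsection{Motivating Example}\label{sec:motivating}

The following clauses over LIA describe two bounds that move apart by doubling, and assert that they never cross:
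\begin{gather*}
\nm{Lo}(x) \leftarrow x=-1, \qquad
\nm{Lo}(2x) \leftarrow \nm{Lo}(x) \land x<0,\\
\nm{Hi}(y) \leftarrow y=1, \qquad
\nm{Hi}(2y) \leftarrow \nm{Hi}(y) \land y>0,\\
\bot \leftarrow \nm{Lo}(x) \land \nm{Hi}(y) \land x \geq y.
\end{gather*}
The goal entails each of its resolvents with the rules, so \BE{} can return \SAT{} at once. The least model involves the powers of two and is not definable in LIA. There is no greatest model either. Each of $\nm{Lo}(0)$ and $\nm{Hi}(0)$ holds in some model, but no model contains both.

We keep an atom only if it creates no new violation of the goal. The atom $\nm{Lo}(x)$ excludes all $\nm{Hi}(y)$ with $x \geq y$. This is harmless if the fact $\nm{Lo}(-1)$ excludes them already, that is, if
\[
\forall y.\ (x \geq y \rightarrow -1 \geq y).
\]
This condition and its counterpart for $\nm{Hi}$ give the model $\nm{Lo}(x) \equiv x \leq -1$, $\nm{Hi}(y) \equiv y \geq 1$. It is the intersection of the two maximal models.

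Here we could also have chosen one of the maximal models, but this is not always possible. Add the goal $\bot \leftarrow E(x) \land E(2x) \land x>0$ for a new predicate $E$. An LIA-definable interpretation of $E$ is eventually periodic. For a large multiple $n$ of the period it contains all or none of $n,2n,4n$. It must contain none, and then $2n$ can be added. Thus neither the least model nor any maximal model is now definable. The intersection of the maximal models still is, with $E(x) \equiv x \leq 0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{First-Order Logic}

We fix a many-sorted background structure $M$ with equality and non-empty sorts. We assume that $M$ is \emph{non-trivial}: some sort has at least two elements. Quantified Boolean variables can then be simulated by equations $u=v$. A \emph{constraint} is a quantifier-free formula over $M$. As usual, $\Sigma_n$ and $\Pi_n$ are the classes of prenex formulas with $n$ alternating, possibly empty, quantifier blocks, beginning with $\exists$ and $\forall$ respectively.

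\subsection{Constrained Horn Clauses}

Let $\calP$ be a finite set of uninterpreted predicates. A CHC has the form $H \leftarrow B \land \varphi$, where $H$ is a $\calP$-atom or $\bot$, $B$ is a conjunction of $\calP$-atoms, and $\varphi$ is a constraint. It is a \emph{goal} if $H=\bot$. Otherwise it is a \emph{fact} if $B$ is empty and a \emph{rule} if not. It is \emph{linear} if $B$ has at most one atom. An input is a finite set $\calC = \calF \cup \calR \cup \calG$ of facts, rules and goals, and we put $\calD = \calF \cup \calR$.

A \emph{ground atom} is an expression $P(\bar a)$ with $P \in \calP$ and $\bar a$ in $M$. An \emph{interpretation} is a set of ground atoms. It is \emph{$\Pi_n$-definable} if the relation it assigns to each predicate is defined in $M$ by a $\Pi_n$ formula, and similarly for $\Sigma_n$.

An assignment that satisfies the constraint of a clause turns the body into a finite \emph{set} of ground atoms. For a clause of $\calD$ we obtain an \emph{instance} $h \leftarrow b$. For a goal we call the resulting set a \emph{conflict}. So $I \models \calG$ means that $I$ includes no conflict of $\calG$, and $I \models \calD$ means that $b \subseteq I$ implies $h \in I$ for all instances $h \leftarrow b$. The least model of $\calD$ consists of the atoms that have a finite derivation tree built from instances.

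\subsection{Subsumption and Backward Execution}

As in~\cite{WER}, $\subs(\calG,G)$ is a terminating test that succeeds if $G \in \calG$ and succeeds only if $\calG \models G$. Our positive results hold for every such test. In examples and negative results we take the test to be \emph{exact}, meaning that it decides entailment between goals. An exact test exists whenever the first-order theory of $M$ is decidable, because $\calG \models G$ says that every conflict of $G$ includes a conflict of $\calG$.

The procedure \BE{} of~\cite{WER} has states $\calF \mid \calR \mid \calG$. It extends $\calG$ by non-subsumed conclusions of \emph{hyper-SLD resolution},
\begin{equation}\label{eq:hsld}
\frac{\bot \leftarrow \bigwedge_{i=1}^n P_i(\bar s_i) \land B \land \varphi
\qquad P_i(\bar t_i) \leftarrow A_i \land \psi_i \quad (1 \leq i \leq n)}
{\bot \leftarrow B \land \bigwedge_{i=1}^n A_i \land \varphi \land \bigwedge_{i=1}^n (\psi_i \land \bar s_i = \bar t_i)},
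\end{equation}
whose right premises are rules of $\calR$. Premises are always renamed apart. Let $F$ be the set of heads of instances of facts. \BE{} returns \UNSAT{} if $F \not\models \calG$. It returns \SAT{} if $F \models \calG$ and all conclusions of~\eqref{eq:hsld} are subsumed.

\section{Backward Execution with Selection}\label{sec:backward}

In this section we define selective backward execution (\SBE) and prove that it is refutationally complete. We then construct models for \BE{} and for \SBE{} with a ranking by a single argument.

\subsection{The Algorithm of \SBE}

A \emph{selection rule} marks at least one atom in every goal that has atoms. The inference rule of \SBE{} is
\begin{equation}\label{eq:sld}
\frac{\bot \leftarrow \bigwedge_{i=1}^n P(\bar s_i) \land B \land \varphi
\qquad P(\bar t) \leftarrow A \land \psi}
{\bot \leftarrow B \land A \land \varphi \land \psi \land \bigwedge_{i=1}^n \bar s_i = \bar t},
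\end{equation}
where $n \geq 1$, the atom $P(\bar s_1)$ is selected, and the right premise is a fact or a rule. This is SLD resolution combined with factoring. The case $n>1$ is needed: the goal $\bot \leftarrow P(x) \land P(y)$ contradicts the fact $P(0)$, although it entails both resolvents with $n=1$.

Let $\nm{Res}(\calG)$ be the set of conclusions of~\eqref{eq:sld} with left premise in $\calG$. It is finite up to renaming when $\calG$ is finite. Figure~\ref{fig:sbe} gives the algorithm. The condition $\emptyset \not\models \calG$ says that $\calG$ contains a goal with no atoms and a satisfiable constraint.

\begin{figure}[ht]
\begin{alignat*}{3}
&\text{Unfold}\quad && \calD \mid \calG \Rightarrow \calD \mid \calG \cup \{G\} \quad
&& \text{if $\emptyset \models \calG$ and $G \in \nm{Res}(\calG)$ is not subsumed}\\
&\text{UNSAT}\quad && \calD \mid \calG \Rightarrow \texttt{return UNSAT} \quad
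&& \text{if $\emptyset \not\models \calG$}\\
&\text{SAT}\quad && \calD \mid \calG \Rightarrow \texttt{return SAT} \quad
&& \text{if $\emptyset \models \calG$ and all $G \in \nm{Res}(\calG)$ are subsumed}
\end{alignat*}
\caption{The transitions of \SBE.}\label{fig:sbe}
\end{figure}

\begin{definition}
A \emph{ranking with $L$ levels} is a surjection $\lambda \colon \calP \to \{1,\dots,L\}$. The level of an atom is that of its predicate. The procedure $\SBE_\lambda$ selects, in each goal, all atoms of the highest level that occurs in the goal.
\end{definition}

A ranking need not respect the dependencies between predicates. For an interpretation $I$ we write $I_\ell$, $I_{<\ell}$ and $I_{\leq \ell}$ for its restrictions to the indicated levels. Besides saving inferences, a ranking can make an execution terminate.

\begin{example}\label{ex:ranked}
Consider the LIA clauses
\[
P(x) \leftarrow x<0, \qquad R(x) \leftarrow x=0, \qquad R(x+1) \leftarrow R(x), \qquad \bot \leftarrow P(x) \land R(x).
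\]
Forward execution enumerates $R(0),R(1),\dots$, and \BE{} enumerates the goals $\bot \leftarrow P(x+n) \land R(x)$ for $n=0,1,\dots$. Neither terminates. With $\lambda(R)=1$ and $\lambda(P)=2$, the procedure $\SBE_\lambda$ derives $\bot \leftarrow R(x) \land x<0$ and returns \SAT.
\end{example}

\subsection{Refutational Completeness of \SBE}

\begin{definition}
An execution is \emph{fair} if it returns a result, or if it is infinite and each resolvent available in one of its states is subsumed in some later state.
\end{definition}

Processing resolvents in the order in which they become available ensures fairness. Completeness follows from a lifting lemma and a minimal-counterexample argument of a familiar kind (compare~\cite{BG,BAK}).

\begin{lemma}\label{lem:lift}
Suppose that an assignment turns the goal $G$ into the conflict $e$, and one of its selected atoms into $h$. If $h \leftarrow b$ is an instance of $\calD$, then $(e \setminus \{h\}) \cup b$ is a conflict of $\nm{Res}(\{G\})$.
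\end{lemma}
\begin{proof}
Apply~\eqref{eq:sld} to all atoms of $G$ whose value is $h$, and combine the assignments of the two premises.
\end{proof}

\begin{theorem}\label{thm:complete}
For every selection rule, a fair execution of \SBE{} on $\calC$ returns \UNSAT{} if and only if $\calC$ is unsatisfiable.
\end{theorem}
\begin{proof}
Rule~\eqref{eq:sld} is sound, which gives one direction. Suppose that a fair execution does not return \UNSAT, and let $\calG^\infty$ be the union of its goal sets. Then $\emptyset \models \calG^\infty$, and $\calG^\infty$ entails every goal in $\nm{Res}(\calG^\infty)$. We show that the least model $I$ of $\calD$ satisfies $\calG^\infty$.

Give each atom of $I$ the size of its smallest derivation tree as its weight. The weight of a finite subset of $I$ is the sum of the weights of its elements. Suppose that $I$ includes a conflict of $\calG^\infty$, and choose such a conflict $e$ of least weight. It is non-empty, so it contains the value $h$ of a selected atom. Let $h \leftarrow b$ be the last step of a smallest derivation of $h$. The set $e' = (e \setminus \{h\}) \cup b \subseteq I$ weighs less than $e$. By Lemma~\ref{lem:lift}, the interpretation $e'$ violates $\nm{Res}(\calG^\infty)$, and hence $\calG^\infty$. So $e'$ includes a conflict of $\calG^\infty$, contrary to the choice of $e$.
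\end{proof}

\subsection{Constructing Models from \BE{} and \SBE}\label{sec:models}

The preceding proof uses the least model, which may be undefinable. We now construct a different model. Throughout this subsection, one of the following holds:
\begin{itemize}
\item \BE{} has returned \SAT{} on $\calC$. We put $L=1$, give every predicate level $1$, and let $F^* = F$.
\item $\SBE_\lambda$ has returned \SAT{} on $\calC$, for a ranking $\lambda$ with $L$ levels. We let $F^* = \emptyset$.
\end{itemize}
Let $\calG^*$ be the final set of goals, and let $k \geq 1$ bound the number of atoms in each of them. Call an interpretation $I$ \emph{safe} if $I \cup F^* \models \calG^*$.

\begin{lemma}\label{lem:safe}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The empty set is safe. An interpretation is safe if and only if all its subsets of size at most $k$ are safe.
\item If $I$ is safe and $h \leftarrow b$ is an instance of $\calD$ with $b \subseteq I$ and $h$ of level $\ell$, then $I_{\leq \ell} \cup \{h\}$ is safe.
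\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) follows from the condition for returning \SAT{} and the bound on the size of conflicts. For~(b), suppose that $e \subseteq I_{\leq \ell} \cup \{h\} \cup F^*$ is a conflict of a goal $G \in \calG^*$. Since $I$ is safe, $h \in e$ and $h \notin F^*$. Put $e' = (e \setminus \{h\}) \cup b$, a subset of $I \cup F^*$.

In the case of $\SBE_\lambda$, no atom of $e$ has level above $\ell$. So $h$ is the value of a selected atom, and $e'$ is a conflict of a resolvent of $G$ by Lemma~\ref{lem:lift}. In the case of \BE, we have $h \notin F$, so $h \leftarrow b$ is an instance of a rule. Apply~\eqref{eq:hsld} with one copy of this rule for each atom of $G$ whose value is $h$. Again $e'$ is a conflict of the resolvent.

In both cases $\calG^*$ entails the resolvent. Hence $I \cup F^* \not\models \calG^*$, a contradiction.
\end{proof}

When $h$ is added, part~(b) gives no control over atoms of higher level. We therefore allow only those atoms at a level that are compatible with every permitted choice at the levels below.

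\begin{definition}\label{def:core}
By induction on $\ell = 1,\dots,L$, a set $S$ of atoms of level $\ell$ is \emph{$\ell$-robust} if
\[
S^1 \cup \dots \cup S^{\ell-1} \cup S \ \text{ is safe whenever $S^j$ is $j$-robust for all $j<\ell$.}
\]
An interpretation $I$ is \emph{admissible} if $I_\ell$ is $\ell$-robust for every $\ell$. The \emph{core} is the set
\[
X = \{a \mid I \cup \{a\} \text{ is admissible for every admissible } I\}.
\]
\end{definition}

For $L=1$, admissible means safe. In Example~\ref{ex:ranked}, the admissible interpretations are the subsets of $\{R(x) \mid x \geq 0\} \cup \{P(x) \mid x<0\}$, and this set is the core.

\begin{lemma}\label{lem:adm}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The empty set is $\ell$-robust for every $\ell$, and every admissible interpretation is safe.
\item An interpretation is admissible if and only if all its subsets of size at most $k$ are admissible.
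\item If $I$ is admissible, then so is $I \cup X$.
\item In the definition of $X$ it suffices to consider sets $I$ of size at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The empty set is $1$-robust because it is safe. For $\ell>1$, a union $S^1 \cup \dots \cup S^{\ell-1}$ of robust sets is safe by the robustness of $S^{\ell-1}$. An admissible $I$ is safe by the robustness of $I_L$.

(b) Subsets of safe sets are safe, so subsets of robust sets are robust. Conversely, suppose that $I_\ell$ is not $\ell$-robust. Then some $S^1 \cup \dots \cup S^{\ell-1} \cup I_\ell$ with robust $S^j$ has an unsafe subset $E$ of size at most $k$. The same sets $S^j$ show that $E_\ell \subseteq I$ is not $\ell$-robust.

(c) Finitely many elements of $X$ can be added to $I$ one at a time. Now use~(b).

(d) Suppose that $I$ is admissible and $I \cup \{a\}$ is not. By~(b), the latter has an inadmissible subset $E$ of size at most $k$. Then $E \setminus \{a\}$ can replace $I$.
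\end{proof}

\begin{lemma}\label{lem:model}
The core is a model of $\calC$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:adm}(a) and~(c), $X$ is admissible and hence safe. So it satisfies $\calG^*$, which contains the goals of $\calC$.

Let $h \leftarrow b$ be an instance of $\calD$ with $b \subseteq X$, let $\ell$ be the level of $h$, and let $I$ be admissible. We must show that $I_\ell \cup \{h\}$ is $\ell$-robust. Choose a $j$-robust set $S^j$ for each $j<\ell$, and put
\[
J = S^1 \cup \dots \cup S^{\ell-1} \cup I_\ell .
\]
The set $J$ is admissible, since it is empty above level $\ell$. Thus $J \cup X$ is admissible, and therefore safe. It includes $b$, so $(J \cup X)_{\leq \ell} \cup \{h\}$ is safe by Lemma~\ref{lem:safe}(b). Its subset $J \cup \{h\}$ is safe as well. Hence $h \in X$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\calC$ be a finite set of CHCs. Suppose that \BE{} returns \SAT{} on $\calC$ and $L=1$, or that $\SBE_\lambda$ returns \SAT{} on $\calC$ for a ranking $\lambda$ with $L$ levels.
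\begin{enumerate}[label=(\alph*)]
\item The core is a $\Pi_{L+1}$-definable model of $\calC$. Defining formulas can be computed from the final state and the ranking in polynomial time.
\item If $L=1$, the core is the intersection of all maximal models of $\calC$. In particular, it does not depend on the execution, and it is the greatest model whenever there is one.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:model}, it remains to write down the formulas. A \emph{code} $\bar z$ consists of a Boolean variable $f_{P,i}$ and a tuple of argument variables $\bar z_{P,i}$ for each $P \in \calP$ and $1 \leq i \leq k$. It denotes the set $[\bar z] = \{P(\bar z_{P,i}) \mid f_{P,i} \text{ is true}\}$. Every set of at most $k$ atoms has a code.

Let $E$ be an expression built from codes and single atoms by union and restriction to levels. For an atom $A$, the condition $A \in E$ is quantifier-free. The condition $A \in F^*$ is existential, being either false or a disjunction over the facts. So the formula
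\[
\nm{Unsafe}(E) \;=\; \bigvee_{(\bot \leftarrow B \land \varphi) \in \calG^*} \exists \bar y.\ \Bigl(\varphi \land \bigwedge_{A \in B} (A \in E \lor A \in F^*)\Bigr),
\]
where $\bar y$ lists the variables of the goal, has a $\Sigma_1$ prenex form. It states that $E$ is not safe. Using a fresh code at each step, define
\begin{align*}
\nm{Adm}_0(E) &= \top,\\
\nm{Adm}_\ell(E) &= \forall \bar z.\ \Bigl(\nm{Adm}_{\ell-1}([\bar z]) \rightarrow \bigwedge_{j=1}^{\ell} \neg \nm{Unsafe}([\bar z]_{<j} \cup E_j)\Bigr),\\
\nm{Core}_P(\bar x) &= \forall \bar z.\ \bigl(\nm{Adm}_L([\bar z]) \rightarrow \nm{Adm}_L([\bar z] \cup \{P(\bar x)\})\bigr).
\end{align*}

We claim, by induction on $\ell$, that $\nm{Adm}_\ell(E)$ holds exactly when $E_j$ is $j$-robust for all $j \leq \ell$. If these sets are robust, the formula holds by the induction hypothesis and Definition~\ref{def:core}. If some $E_j$ is not robust, the sets $S^1,\dots,S^{j-1}$ that witness this can be shrunk to at most $k$ atoms in total. Their union is admissible and has a code $\bar z$, which falsifies the implication. This proves the claim. By Lemma~\ref{lem:adm}(d), $\nm{Core}_P(\bar a)$ holds if and only if $P(\bar a) \in X$.

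The formula $\nm{Adm}_1$ is $\Pi_1$. For $\ell>1$, the scope of $\forall \bar z$ in $\nm{Adm}_\ell$ is a disjunction of a $\Sigma_{\ell-1}$ formula and a $\Pi_1$ formula, so $\nm{Adm}_\ell$ is $\Pi_\ell$. The scope of $\forall \bar z$ in $\nm{Core}_P$ is a disjunction of a $\Sigma_L$ formula and a $\Pi_L$ formula, so $\nm{Core}_P$ is $\Pi_{L+1}$. Each $\nm{Adm}_\ell$ contains only one copy of $\nm{Adm}_{\ell-1}$. The formulas and their prenex forms can therefore be written down in polynomial time.

(b) By Lemma~\ref{lem:safe}(a) and Zorn's lemma, every safe set extends to a maximal safe set. It follows that $X$ is the intersection of the maximal safe sets. Each of these is a model of $\calC$ by Lemma~\ref{lem:safe}(b). Conversely, each model of $\calC$ includes $F^*$ and satisfies $\calG^*$ by soundness, so it is safe. The maximal safe sets are thus exactly the maximal models.
\end{proof}

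By part~(b), the core coincides with the model of~\cite{WER} when $\calG^*$ is linear. If $M$ has effective quantifier elimination, we can also compute a quantifier-free model, at the cost of the elimination. This applies to linear real arithmetic, to bit-vectors, and to LIA with divisibility predicates.

\section{Optimality of the Quantifier Prefix}\label{sec:lower}

In this section we show that $\Pi_{L+1}$ cannot be replaced by $\Sigma_{L+1}$ in Theorem~\ref{thm:main}, whichever model is chosen. Fix $L \geq 1$.

\subsection{Clauses that Evaluate Game Trees}

A \emph{forest} is a disjoint union of finite ordered trees in which every leaf has distance $L+1$ from its root and some leaves are marked. The \emph{height} of a node is its distance to the leaves below it. We view trees and forests as structures with the relations $H_0,\dots,H_{L+1}$ for the heights, $\nm{Mark}$, $\nm{Child}(u,v)$ for ``$v$ is a child of $u$'', the strict order $<$ among the children of a node, its successor relation $\nm{Succ}$, and $\nm{First}$ and $\nm{Last}$ for first and last children. A leaf \emph{wins} if it is marked, and an inner node wins if none of its children does. All other nodes \emph{lose}.

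Our clauses scan the children of a node $u$ from left to right, using $u$ itself as the initial position. We abbreviate
\begin{align*}
\nm{step}(u,v,v') &\equiv \nm{Child}(u,v') \land \bigl((v=u \land \nm{First}(v')) \lor \nm{Succ}(v,v')\bigr),\\
\nm{seen}(u,v,w) &\equiv \nm{Child}(u,w) \land (w=v \lor w<v).
\end{align*}
In every forest,
\begin{equation}\label{eq:seen}
\neg \nm{seen}(u,u,w) \quad\text{and}\quad
\nm{step}(u,v,v') \land \nm{seen}(u,v',w) \rightarrow \nm{seen}(u,v,w) \lor w=v'.
\end{equation}
The predicates are $W_1,\dots,W_L$ and $Q$, ranked by $\lambda(W_j)=j$ and $\lambda(Q)=L$. In clause bodies we use the following abbreviations, where $1 \leq j \leq L$ and $t$ is a fresh variable at each use:
\begin{align*}
\nm{Win}_0(u) &\equiv \nm{Mark}(u), &
\nm{Win}_j(u) &\equiv W_j(u,t) \land \nm{Child}(u,t) \land \nm{Last}(t),\\
\nm{Lose}_0(u) &\equiv H_0(u) \land \neg \nm{Mark}(u), &
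\nm{Lose}_j(u) &\equiv \nm{Child}(u,t) \land \nm{Win}_{j-1}(t).
\end{align*}
Such an abbreviation \emph{holds} in an interpretation if it is true for some values of its fresh variables. The set $\calC_L$ consists of the following clauses, for $1 \leq j \leq L$:
\begin{align}
W_j(u,u) &\leftarrow H_j(u) \label{cl:w0}\\
W_j(u,v') &\leftarrow W_j(u,v) \land \nm{step}(u,v,v') \land \nm{Lose}_{j-1}(v') \label{cl:w1}\\
\bot &\leftarrow W_j(u,v) \land \nm{seen}(u,v,w) \land \nm{Win}_{j-1}(w) \label{cl:wg}\\
Q(y,u,u) &\leftarrow \nm{Win}_L(y) \land H_{L+1}(u) \label{cl:q0}\\
Q(y,u,v') &\leftarrow Q(y,u,v) \land \nm{step}(u,v,v') \land \nm{Lose}_L(v') \label{cl:q1}\\
\bot &\leftarrow Q(y,u,v) \land \nm{Lose}_L(y) \label{cl:qg1}\\
\bot &\leftarrow Q(y,u,v) \land Q(y',u',v') \land \nm{seen}(u,v,y') \land \nm{seen}(u',v',y) \land u \neq u'. \label{cl:qg2}
\end{align}

\begin{lemma}\label{lem:saturated}
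Over every forest, and with an exact subsumption test, $\SBE_\lambda$ returns \SAT{} on $\calC_L$ in its initial state. If $L=1$, so does \BE.
\end{lemma}
\begin{proof}
Let $\calG$ be the set of goals of $\calC_L$. Clearly $\emptyset \models \calG$. We prove the following statement.
\begin{itemize}
\item[$(*)$] If $I \models \calG$ and $h \leftarrow b$ is an instance with $b \subseteq I$ and $h$ of level $\ell$, then $I_{\leq \ell} \cup \{h\} \models \calG$.
\end{itemize}
This suffices. If a model $I$ of $\calG$ violated a resolvent in $\nm{Res}(\calG)$, then $I_{\leq \ell} \cup \{h\}$ would violate its left premise, where $h$ is the value of the resolved atoms. For $L=1$, repeated use of $(*)$ gives the same conclusion for~\eqref{eq:hsld}, and also shows that $F \models \calG$.

Let $I \models \calG$. For $0 \leq j \leq L$, the conditions $\nm{Win}_j(u)$ and $\nm{Lose}_j(u)$ are mutually exclusive in $I$. This is clear for $j=0$ and follows from~\eqref{cl:wg} for $j \geq 1$. Suppose that $I_{\leq \ell} \cup \{h\}$ violates a goal. Then $h$ is the value of an atom of highest level in that goal. It is the value of only one atom, in the case of~\eqref{cl:qg2} because $u \neq u'$. The values of the other atoms therefore lie in $I$.

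\emph{Goal~\eqref{cl:wg}.} Here $h = W_j(u,v)$. By~\eqref{eq:seen}, the instance does not come from~\eqref{cl:w0}. So there is a $v_0$ with $W_j(u,v_0) \in I$ and $\nm{step}(u,v_0,v)$, and $\nm{Lose}_{j-1}(v)$ holds in $I$. Since $\nm{Win}_{j-1}(w)$ holds in $I$, we have $w \neq v$. Hence $\nm{seen}(u,v_0,w)$, and $I$ violates~\eqref{cl:wg}.

\emph{Goal~\eqref{cl:qg1}.} Here $h = Q(y,u,v)$ and $\nm{Lose}_L(y)$ holds in $I$. Then $\nm{Win}_L(y)$ does not hold, so the instance comes from~\eqref{cl:q1}. Its body contains an atom $Q(y,u,v_0)$, and $I$ violates~\eqref{cl:qg1}.

\emph{Goal~\eqref{cl:qg2}.} By symmetry we may assume that $h = Q(y,u,v)$. By~\eqref{eq:seen}, the instance comes from~\eqref{cl:q1}. So there is a $v_0$ with $Q(y,u,v_0) \in I$ and $\nm{step}(u,v_0,v)$, and $\nm{Lose}_L(v)$ holds in $I$. Since $Q(y',u',v') \in I$ and $I$ satisfies~\eqref{cl:qg1}, we have $y' \neq v$. Hence $\nm{seen}(u,v_0,y')$, and $I$ violates~\eqref{cl:qg2}.

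Each case contradicts $I \models \calG$.
\end{proof}

For a model $J$ of $\calC_L$, let $\Delta(y,u)$ mean that $Q(y,u,t) \in J$ for the last child $t$ of $u$. If $J$ is $\Sigma_{L+1}$-definable, then so is $\Delta$.

\begin{lemma}\label{lem:choice}
Every model $J$ of $\calC_L$ over a forest has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $y$ is a winning node of height $L$ and $u$ is a winning root, then $\Delta(y,u)$.
\item If $x,x'$ are distinct roots with respective children $y,y'$, then $\neg\Delta(y,x')$ or $\neg\Delta(y',x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $j \leq L$, using~\eqref{cl:w0} and~\eqref{cl:w1}, $\nm{Win}_j$ holds in $J$ for every winning node of height $j$, and $\nm{Lose}_j$ for every losing one. Part~(a) follows by~\eqref{cl:q0} and~\eqref{cl:q1}, since all children of $u$ lose. Part~(b) is an instance of~\eqref{cl:qg2}.
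\end{proof}

\subsection{A Lower Bound over a Decidable Structure}

We use alternating trees of the kind that separates the levels of the first-order quantifier hierarchy (compare~\cite{CH}). Let $N \geq 1$ and $m_1,\dots,m_{L+1} \in \{1,\dots,N\}$. Let $T_0^+$ be a marked leaf and $T_0^-$ an unmarked leaf. The tree $T_j^+$ has $N$ immediate subtrees, all equal to $T_{j-1}^-$. The tree $T_j^-$ is obtained from it by replacing subtree number $m_j$ by $T_{j-1}^+$. The root of $T_j^+$ wins, and the root of $T_j^-$ loses.

Let $M_L$ be the forest with countably infinitely many copies of $T_{L+1}^+$ and of $T_{L+1}^-$ for every choice of $N,m_1,\dots,m_{L+1}$. A node can be described by a fixed number of integers: the copy, the sign, the parameters, and the path from the root padded with zeros. All relations are then definable in Presburger arithmetic. In particular, $\nm{Mark}$ depends only on the sign and on which entries of the path equal the corresponding $m_j$. So the first-order theory of $M_L$ is decidable.

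Fix $q \geq 1$. We recall the usual back-and-forth relations for quantifier blocks of length $q$. Write $(A,\bar a) \preceq_0 (B,\bar b)$ if the two tuples satisfy the same atomic formulas. For $j \geq 1$, write $(A,\bar a) \preceq_j (B,\bar b)$ if for every $\bar c \in A^q$ there is a $\bar d \in B^q$ with $(B,\bar b\bar d) \preceq_{j-1} (A,\bar a\bar c)$. The following standard facts hold by induction on $j$.
\begin{itemize}
\item The relation $\preceq_j$ is a preorder. It is preserved when corresponding entries of the tuples are deleted or permuted.
\item If $(A,\bar a) \preceq_j (B,\bar b)$, then every $\Sigma_j$ formula with blocks of length at most $q$ that holds of $\bar a$ in $A$ also holds of $\bar b$ in $B$.
\item For tuples of a fixed length, the equivalence $\approx_j$ induced by $\preceq_j$ has finitely many classes. Indeed, the signature is finite and relational, and the $\approx_j$-class of a tuple is determined by the set of $\approx_{j-1}$-classes of its extensions.
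\end{itemize}

\begin{lemma}\label{lem:compose}
Let $C[A]$ be a tree or forest in which $A$ is the full subtree at some node. Let $C[B]$ result from replacing $A$ by a tree $B$ of the same height. If $(A,\bar a) \preceq_j (B,\bar b)$, then $(C[A],\bar a\bar c) \preceq_j (C[B],\bar b\bar c)$ for every tuple $\bar c$ outside $A$.
\end{lemma}
\begin{proof}
For $j=0$, the height relations ensure that an entry of $\bar a$ is the root of $A$ exactly when the corresponding entry of $\bar b$ is the root of $B$. The context adds relations only at these roots, and it adds the same ones in both cases.

For $j \geq 1$, split a given $q$-tuple into its parts inside and outside $A$. Pad the first part to length $q$ and answer it using the hypothesis. Copy the second part. Apply the induction hypothesis with $A$ and $B$ exchanged, and delete the padding.
\end{proof}

\begin{lemma}\label{lem:trees}
The parameters $N,m_1,\dots,m_{L+1}$ can be chosen so that $(T_j^+,\rho) \preceq_j (T_j^-,\rho)$ for $1 \leq j \leq L+1$, where $\rho$ denotes the root.
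\end{lemma}
\begin{proof}
Let $\kappa$ bound the number of $\approx_j$-classes of tuples of length $q+1$ for all $j \leq L$, and take $N > q\kappa$. We choose $m_1,m_2,\dots$ in turn. When $m_j$ is to be chosen, $T_j^+$ is already determined, and $T_{j-1}^+ \preceq_{j-1} T_{j-1}^-$ holds for the empty tuples. For $j=1$ this is because there are no atomic sentences.

Pick one representative tuple for each $\approx_{j-1}$-class of the form $(T_j^+,\rho\bar c)$ with $|\bar c|=q$. Together they contain at most $q\kappa$ nodes, so they avoid some immediate subtree. Let $m_j$ be its number. For any $\bar c$ with representative $\bar d$, Lemma~\ref{lem:compose} now gives
\[
(T_j^-,\rho\bar d) \preceq_{j-1} (T_j^+,\rho\bar d) \approx_{j-1} (T_j^+,\rho\bar c). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $L \geq 1$, the set $\calC_L$ has no $\Sigma_{L+1}$-definable model over the decidable structure $M_L$. Yet, with exact subsumption, $\SBE_\lambda$ returns \SAT{} on it for a ranking with $L$ levels, and so does \BE{} if $L=1$.
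\end{theorem}
\begin{proof}
The second claim is Lemma~\ref{lem:saturated}. Suppose that, for some model, $\Delta$ is defined by a $\Sigma_{L+1}$ formula $\delta$. Let $q$ bound the lengths of its blocks, and choose parameters by Lemma~\ref{lem:trees}. Take two copies of $T_{L+1}^-$ in $M_L$, with roots $x,x'$ and winning children $y,y'$.

Replace the tree at $x'$ by a copy of $T_{L+1}^+$ with root $u$, and call the resulting forest $M'$. Since every tree occurs infinitely often, $M'$ is isomorphic to $M_L$. Isomorphisms preserve heights and winning nodes, so $M' \models \delta(y,u)$ by Lemma~\ref{lem:choice}(a). By Lemmas~\ref{lem:compose} and~\ref{lem:trees}, $(M',u\,y) \preceq_{L+1} (M_L,x'\,y)$. Hence $\Delta(y,x')$. By symmetry also $\Delta(y',x)$, which contradicts Lemma~\ref{lem:choice}(b).
\end{proof}

\subsection{A Lower Bound over the Booleans}

In a theory with quantifier elimination, the prefix matters only together with the size of the formulas. Theorem~\ref{thm:main} gives $\Pi_{L+1}$ formulas of polynomial size, and the same clauses give evidence that this is optimal. We use the tournament argument of Ko~\cite{Ko} (see also~\cite{HNOS}). We also use Yap's theorem that, for $i \geq 1$, the inclusion $\Sigma_i^p \subseteq \Pi_i^p/\mathrm{poly}$ implies that the polynomial hierarchy collapses~\cite{Yap}.

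\begin{theorem}\label{thm:boolean}
For every $L \geq 1$ there are sets $\calC_{L,n}$ of CHCs over the Booleans, of size polynomial in $n$, with the following properties. With exact subsumption, $\SBE_\lambda$ returns \SAT{} on them in its initial state for a ranking with $L$ levels, and so does \BE{} if $L=1$. If they have models defined by $\Sigma_{L+1}$ formulas of size polynomial in $n$, then the polynomial hierarchy collapses.
\end{theorem}
\begin{proof}
Let $K$ be a $\Sigma_{L+1}^p$-complete language and $K_n = K \cap \{0,1\}^n$. There are a polynomial $p$ and propositional formulas $\mu_n$ of polynomial size such that
\[
x \in K_n \iff \exists y_1\, \neg\exists y_2 \cdots \neg\exists y_{L+1}.\ \mu_n(x,y_1,\dots,y_{L+1}),
\]
where each $y_i$ ranges over $\{0,1\}^{p(n)}$. Consider the forest with nodes $(x,y_1,\dots,y_i)$ for $0 \leq i \leq L+1$, in which children are ordered lexicographically and leaves are marked according to $\mu_n$. Its losing roots are the elements of $K_n$.

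Encode the nodes as bit strings of one polynomial length. All relations of the forest become propositional formulas of polynomial size. Obtain $\calC_{L,n}$ from $\calC_L$ by replacing each variable by a tuple of Boolean variables that is constrained to encode a node. Lemmas~\ref{lem:saturated} and~\ref{lem:choice} carry over, since atoms with other arguments occur in no instance or conflict.

Suppose that $\calC_{L,n}$ has a model as in the statement. Then $\Delta$ has a $\Sigma_{L+1}$ definition $\delta$ of polynomial size. Fix a winning child $y_x$ of each $x \in K_n$. Say that $x \in K_n$ \emph{beats} $x' \in \{0,1\}^n$ if $x=x'$ or $\neg\Delta(y_x,x')$. By Lemma~\ref{lem:choice}(a), only elements of $K_n$ are beaten. By Lemma~\ref{lem:choice}(b), of any two elements of $K_n$, one beats the other.

Counting pairs shows that each non-empty $Z \subseteq K_n$ has an element that beats at least half of $Z$. By repeatedly choosing such an element and removing what it beats, we find $x_1,\dots,x_r \in K_n$ with $r \leq n+1$ that together beat all of $K_n$. Therefore
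\[
x' \in K_n \iff \bigvee_{i=1}^r \bigl(x'=x_i \lor \neg\delta(y_{x_i},x')\bigr).
\]
The right side has a $\Pi_{L+1}$ prenex form of polynomial size. Taking it as advice gives $\Sigma_{L+1}^p \subseteq \Pi_{L+1}^p/\mathrm{poly}$, and Yap's theorem applies.
\end{proof}

\section{Selection vs.\ Model Construction}\label{sec:selection}

Theorem~\ref{thm:complete} holds for all selection rules, whereas Theorem~\ref{thm:main} requires a ranking. We now show that, within a natural class of selection rules, this requirement is necessary.

\begin{definition}
A \emph{predicate selector} on a finite set $\calP$ of predicate names is a function $\sigma$ with $\sigma(S) \in S$ for all non-empty $S \subseteq \calP$. In a goal whose set of predicates is $S$, it selects all atoms with predicate $\sigma(S)$. It is a \emph{precedence} if there is a total order on $\calP$ such that $\sigma(S)=\max S$ for all $S$.
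\end{definition}

A selector refers only to names, so it applies to clause sets with any choice of arities.

\begin{theorem}\label{thm:dichotomy}
Let $\sigma$ be a predicate selector on $\calP$. Consider the sets of CHCs over LIA, with predicates from $\calP$ of arbitrary arities, on which \SBE{} with $\sigma$ and exact subsumption returns \SAT. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\sigma$ is a precedence;
\item each of these sets has an LIA-definable model;
\item each of these sets has a computable model.
\end{enumerate}
\end{theorem}
\begin{proof}
A precedence is the selection rule of an injective ranking, so (i) implies (ii) by Theorem~\ref{thm:main}. Since Presburger arithmetic is decidable, (ii) implies (iii).

Suppose that $\sigma$ is not a precedence. Write $P \succ P'$ if there is an $S$ with $\sigma(S)=P$ and $P' \in S \setminus \{P\}$. If $\succ$ were acyclic, any total order extending it would satisfy $\sigma(S)=\max S$. So there are sets $S_0,\dots,S_{m-1}$ such that, with $P_i=\sigma(S_i)$ and indices taken modulo $m$,
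\[
P_{i+1} \in S_i \setminus \{P_i\}.
\]

There is a partial computable function with values in $\{0,1\}$ such that no computable set contains all inputs with value $0$ and no input with value $1$~\cite{Rogers}. Fix a deterministic register machine for it, and represent its configurations by tuples $c$ of integers. Let $f$ be the successor function on configurations, with $f(c)=c$ if $c$ has halted or is not a configuration. Let $\nm{Halt}(c,o)$ say that $c$ has halted with output $o$. Both $\nm{Halt}$ and the graph of $f$ are LIA constraints, and below $f(c)$ abbreviates a fresh variable constrained accordingly.

For $S \subseteq \calP$ write $S(c,o)$ for $\bigwedge_{P \in S} P(c,o)$. Take the following clauses, for all $P \in \calP$ and $0 \leq i<m$:
\begin{align}
P(c,o) &\leftarrow \nm{Halt}(c,o) \label{cl:h}\\
P(c,o) &\leftarrow \calP(f(c),o) \label{cl:f}\\
\bot &\leftarrow P(c,o) \land \nm{Halt}(c,o') \land o \neq o' \label{cl:hg}\\
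\bot &\leftarrow P_i(c,o) \land (S_i \setminus \{P_i\})(c',o') \land o \neq o' \land (c'=c \lor c'=f(c)). \label{cl:lock}
\end{align}
In each goal the first atom is the only selected one, and no other atom has its predicate. There are thus four kinds of resolvents.
\begin{itemize}
\item The resolvent of~\eqref{cl:hg} with~\eqref{cl:h} has an unsatisfiable constraint, since outputs are unique.
\item In the resolvent of~\eqref{cl:hg} with~\eqref{cl:f} we have $f(c)=c$, so it is entailed by~\eqref{cl:hg}.
\item In the resolvent of~\eqref{cl:lock} with~\eqref{cl:h} we have $\nm{Halt}(c,o)$ and hence $c'=c$. It contains $P_{i+1}(c',o')$ and is entailed by~\eqref{cl:hg}.
\item The resolvent of~\eqref{cl:lock} with~\eqref{cl:f} contains $P_{i+1}(c',o')$ and $\calP(f(c),o)$, where $f(c)=f(c')$ or $f(c)=c'$. It is entailed by the goal~\eqref{cl:lock} for $i+1$, with $(c',o')$ as the first pair of arguments and $(f(c),o)$ as the second.
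\end{itemize}
So \SBE{} returns \SAT{} in its initial state.

Let $J$ be any model, and let $c_n$ be the initial configuration on input $n$. If the machine outputs $o$ on input $n$, then $\calP(c_n,o)$ holds in $J$ by~\eqref{cl:h} and~\eqref{cl:f}. By~\eqref{cl:lock}, $\calP(c_n,0)$ and $\calP(c_n,1)$ do not both hold. The set of all $n$ for which $\calP(c_n,0)$ holds thus contains all inputs with value $0$ and no input with value $1$. Hence $J$ is not computable, and (iii) fails.
\end{proof}

The same construction shows that ties within a level cannot in general be broken by position.

\begin{example}
Take a single predicate $P$ and select the leftmost atom, as in Prolog. Use the clauses~\eqref{cl:h}--\eqref{cl:hg} together with
\[
\bot \leftarrow P(c,o) \land P(c',o') \land o \neq o' \land (c'=c \lor c'=f(c)).
\]
Resolving both atoms at once by~\eqref{eq:sld} contradicts $o \neq o'$. The other resolvents are entailed as in the proof above. So \SBE{} returns \SAT, correctly by Theorem~\ref{thm:complete}, but there is no computable model. Here the only rule is linear and goals have at most two atoms.
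\end{example}

\section{Related Work}\label{sec:related}

\subsection{CHC Solving and Model Construction}

The closest work is that of Weiser, Esen and R\"ummer~\cite{WER}. We take from it the procedure \BE, the abstract subsumption test, the notion of fairness, and the problem of constructing models from non-linear goals. They also observe that plain SLD resolution interacts badly with entailment, which is their reason for using~\eqref{eq:hsld}. Theorem~\ref{thm:complete} shows that factoring at one selected atom is enough.

Bromberger, Leutgeb and Weidenbach~\cite{BLW} construct a symbolic least model for CHCs over linear arithmetic that are saturated under ordered resolution with a predicate precedence. Their saturation concerns the whole clause set and uses redundancy with respect to smaller clauses. Here only goals are saturated, any entailment between goals may be used, and the least model can be undefinable (Section~\ref{sec:motivating}).

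Predicate pairing~\cite{DFPP} can prove the satisfiability of CHCs that have no LIA-definable model, by unfolding two computations in lockstep. The clauses in Section~\ref{sec:selection} use this idea. Theorem~\ref{thm:dichotomy} adds that every predicate selector other than a precedence can enforce such a lockstep, and that no precedence can certify a set without a definable model.

\subsection{Resolution and Inconsistency-Tolerant Reasoning}

Completeness in the presence of selection and redundancy is a classical subject~\cite{BG}, as is the pruning of SLD derivations by subsumption~\cite{BAK}. We claim no new technique for Theorem~\ref{thm:complete}. Model building from saturated first-order clause sets is studied, among others, by Peltier~\cite{Peltier} and by Horbach and Weidenbach~\cite{HW}. Achammer, Hetzl and Schmidt~\cite{AHS} extract witnesses for second-order quantifiers from runs of the SCAN algorithm. There a clause is resolved against all remaining clauses before it is deleted, whereas backward execution never resolves two rules with each other.

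Intersecting all maximal consistent sets is known in ontology-based data access as the IAR semantics. Lembo et al.~\cite{Lembo} give first-order rewritings for it, also in the presence of denial constraints. For $L=1$, the definability of the core is the same observation, applied to the set of all ground atoms. What we add is that saturation closes this intersection under the rules, together with the extension to rankings and the lower bounds.

\section{Conclusion}\label{sec:conclusion}

Over a fixed non-trivial structure, every \SAT{} answer of backward symbolic execution can be accompanied by an explicit $\forall\exists$ model, without any linearity assumption. Resolution can be restricted by a ranking of the predicates, at a worst-case cost of exactly one quantifier alternation for each further level. Among predicate selectors over LIA, precedences are the only ones that guarantee a definable model.

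Our classification does not cover all selection rules that mark several predicates in a goal, nor those that inspect the constraint. It also remains to be seen how large the core becomes after quantifier elimination on practical benchmarks.

\end{document}
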